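# On Condorcet cycles, abstention and classification by occupation times for functional data

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classification rule of Llop, Forzani and Fraiman compares classes two at a time by a majority vote over time. We ask whether it selects any class when there are more than two. We study the rule with known means and a common symmetric, strictly unimodal noise density. For fixed continuous means that coincide only on null sets, we characterize when every class can lose a vote. We then take $m$ independent means, each an $r$-fold integrated Brownian motion with a Gaussian initial state and amplitude $\sigma$, and noise of Brownian type, such as an Ornstein–Uhlenbeck process. We prove that a wrong class is selected with probability at most $Cm^{-\theta}$ for some $\theta>0$, uniformly in $\sigma$. With probability tending to one, the rule selects the true class if $\sigma\gg(\log m)^{r+1/2}$, and no class if $\sigma\ll(\log m)^{r+1/2}$.

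*Key words:* Functional data, Supervised classification, Occupation measure, Condorcet winner

## 1. Introduction.

The law of a random curve is hard to estimate, whereas the law of its value at one instant is much more accessible. It is therefore attractive to classify functional data using only one-dimensional marginal densities. Llop, Forzani and Fraiman [8] consider curves from class $j$ of the form
$$X(t)=\mu_j(t)+e(t),\qquad t\in[0,1],\tag{1}$$
where $e$ is centered and first-order stationary. They estimate the density $f_j^{X_t}$ of $X(t)$ through occupation times, and plug the estimates into the rule that selects class $j$ when
$$\lambda\{t:f_j^{X_t}(X(t))>f_l^{X_t}(X(t))\}>\lambda\{t:f_j^{X_t}(X(t))<f_l^{X_t}(X(t))\}\quad\text{for all }l\ne j.\tag{2}$$
Here $\lambda$ is Lebesgue measure.

This is an election in which the instants are the voters and the classes are the candidates, and (2) asks for a Condorcet winner. The examples in [8] have two classes. With three or more, every class may lose to some other, and then the rule gives no answer. We ask when this happens, and what an answer is worth when there is one.

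Inconsistent pairwise decisions are familiar in multiclass classification, where they are usually reconciled by an extra step (Hastie and Tibshirani [5]). Abstention is usually obtained by thresholding posterior probabilities (Chow [4]). We show that, in a model with many Gaussian class means, the cycles of (2) already provide a reject option. Without any threshold, wrong answers are rare at every signal strength.

The closest earlier results concern independent voters with uniformly random rankings. For a fixed number $2k-1$ of voters and $m\to\infty$ candidates, a Condorcet winner exists with probability asymptotic to $C_km^{-(k-1)/k}$. This is due to May [9] for three voters and to Sauermann [13] in general; see also Pittel [11]. Hązła, Mossel, Ross and Zheng [6] study related intransitivity problems for dice and close elections. In (2) the voters form a continuum, nearby voters almost agree, and their joint law depends on the observed curve. We know of no earlier bound for such an electorate. Dependence matters here, since it can remove the paradox altogether.

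Section 2 characterizes the fixed means for which every class can lose. Section 3 contains the main results, for integrated Brownian means and noise of Brownian type. Section 4 gives examples. The proofs are collected in the Appendix.

## 2. The rule with fixed mean functions.

Throughout the paper we assume the following.

**H1** The process $e$ has continuous trajectories and the same law in every class. Each $e(t)$ has the same density $f$, which is even and strictly decreasing on $[0,\infty)$.

Then $f_j^{X_t}(u)=f(u-\mu_j(t))$, so each instant prefers the nearer mean. For continuous curves $x,y,w$ define the margin
$$D_x(y,w)=\int_0^1\operatorname{sgn}\big(|w(t)-x(t)|-|y(t)-x(t)|\big)\,dt .$$
Given the observation $x$, class $j$ *beats* class $l$ if $D_x(\mu_j,\mu_l)>0$. Rule (2) selects the class that beats all the others, and *abstains* if there is none. We call $x$ *cyclic* if every class is beaten by some other class. On a cyclic curve the rule abstains, however pairwise ties are broken.

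We call the means *ordered* if, after one relabelling, the sequence $\mu_1(t),\dots,\mu_m(t)$ is monotone for almost every $t$. Its direction may depend on $t$.

**Theorem 1. Existence of cyclic curves.** *Assume H1. Let $\mu_1,\dots,\mu_m$ be continuous, with $\lambda\{\mu_j=\mu_l\}=0$ for $j\ne l$. If the means are ordered, no curve is cyclic. Otherwise the cyclic curves contain an open ball of $C[0,1]$. In that case, if the law of $e$ has full support, $X$ is cyclic with positive probability under every class.*

The first assertion is a form of Black's theorem on single-peaked preferences [2]. The second shows that a change of order on any interval, however short, destroys the guarantee unless it is a complete reversal.

## 3. The rule with many classes.

In this section the means are drawn at random. Fix an integer $r\ge0$ and put $\alpha=r+1/2$. Let $V$ be a standard Brownian motion integrated $r$ times, and let
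$$W(t)=\sum_{l=0}^r\xi_l\frac{t^l}{l!}+V(t),$$
where the $\xi_l$ are independent standard normal variables, independent of $V$. The Cameron–Martin space of $W$ is the Sobolev space $\mathbb H_r$ with norm
$$\|\varphi\|_{(r)}^2=\sum_{l=0}^r\varphi^{(l)}(0)^2+\int_0^1\varphi^{(r+1)}(t)^2\,dt.$$
We add two assumptions.

**H2** The means are $\mu_j=\mu_0+\sigma W_j$, $1\le j\le m$. Here $\mu_0$ is a fixed continuous curve, $\sigma>0$, and the $W_j$ are independent copies of $W$, independent of $e$.

**H3** The noise can be written as $e=sB+\psi$. Here $s$ is a fixed positive Lipschitz function, $B$ is a standard Brownian motion, and $\psi$ is a random element of $\mathbb H_0$ with $E\exp(c\|\psi\|_{(0)}^2)<\infty$ for some $c>0$. The dependence between $B$ and $\psi$ is arbitrary.

By symmetry we take the true class to be the first, so $X=\mu_1+e$. Probabilities refer to both the means and the noise.

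### 3.1. Wrong answers and abstention.

**Theorem 2. Probability of a wrong answer.** *Under H1–H3 there are positive constants $\theta,\theta',c,C$, depending only on $r$ and the noise, such that for all $m\ge2$,*
$$c\,m^{-\theta'}\le\sup_{\sigma>0}P\big(\text{rule (2) selects a wrong class}\big)\le C\,m^{-\theta}.$$
*The upper bound also holds for the larger event that some class $j\ge2$ is beaten by no class $l\ge2$.*

**Remark 1.** The last assertion covers curves from a class that is missing from the list. If class 1 is removed, the rule applied to the remaining classes abstains with probability at least $1-Cm^{-\theta}$.

**Theorem 3. Threshold for an answer.** *Assume H1–H3, with $\sigma=\sigma_m$ and $m\to\infty$.*

*(i) If $\sigma_m/(\log m)^{r+1/2}\to\infty$, the rule selects the true class with probability tending to one.*

*(ii) If $\sigma_m/(\log m)^{r+1/2}\to0$, then $X$ is cyclic with probability tending to one.*

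**Remark 2.** Abstention does not always reflect a lack of information. For Ornstein–Uhlenbeck noise, $r\ge1$ and equally likely classes, the Bayes error tends to zero as soon as $\sigma_m/(\log m)^r\to\infty$. This is checked at the end of the Appendix. Between the two scales the Bayes rule is almost always right, while (2) almost always abstains.

**Remark 3.** Suppose the densities in (2) are replaced by jointly measurable estimates that are consistent at each $(t,u)$, computed from training curves independent of $X$ given the means. Almost surely $\lambda\{|X-\mu_j|=|X-\mu_l|\}=0$ for $j\ne l$. By Fubini's theorem, for fixed $m$ and $\sigma$ the estimated margins converge in probability to the true ones. Theorem 3 and the last assertion of Theorem 2 concern strict signs of margins. Hence Theorem 3 and the upper bound in Theorem 2 carry over to the estimated rule, provided the training sizes tend to infinity first.

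## 4. Examples.

**Example 1.** Distinct constant means, as in the first example of [8], are ordered for every $m$. The means $\mu_1(t)=t-1/2$, $\mu_2(t)=1/2-t$, $\mu_3(t)=1$ are not ordered. With stationary Ornstein–Uhlenbeck noise, they produce cyclic curves with positive probability.

**Example 2.** Let $e$ be the stationary solution of $de=-U'(e)\,dt+\sqrt2\,dB$, where $U$ is even and $U''$ lies between two positive constants. This includes the Ornstein–Uhlenbeck process. Since $f\propto\exp(-U)$, H1 holds. For H3 take $\psi(t)=e(0)-\int_0^tU'(e(u))\,du$, and use Jensen's inequality and the sub-Gaussian tails of $f$.

The noise $B(t)/\sqrt t$ used in [8] also satisfies H1 and H3 on any interval $[t_0,1]$ with $t_0>0$, after an affine change of time.

## 5. Conclusions.

We have shown that the rule of [8] need not select a class, and that this can be useful. Under H1–H3, as the number of classes grows, the rule is either right or silent with probability tending to one, uniformly in the signal strength. It passes from silence to the right answer at $\sigma\asymp(\log m)^{r+1/2}$.

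The worst-case probability of a wrong answer lies between two negative powers of $m$. We have not determined the best exponent. Class-dependent noise densities, and noise that is not of Brownian type, are not covered by Theorems 2 and 3.

## Appendix A.

**Proof of Theorem 1.** Suppose the means are ordered, and write $D(j,l)=D_x(\mu_j,\mu_l)$. When the sequence of means increases at $t$ and $j<l$, the integrand is $\operatorname{sgn}(\mu_j+\mu_l-2x)(t)$. This is nondecreasing in both indices. By reflection the integrand is also nondecreasing in both indices when the sequence decreases.

Let $j$ be the first index with $D(j,j+1)\ge0$, or $j=m$ if there is none. Then $D(j,l)\ge0$ for $l>j$, and $D(l,j)\le D(j-1,j)<0$ for $l<j$. So $j$ is not beaten.

Suppose now that the means are not ordered. The set $O$ on which they are all distinct is relatively open and has full measure, and their order is constant on each component. An order is determined up to reversal by its $m-1$ adjacent pairs. So there are components $U,U'$ and classes $i,j,l$ such that $i,j$ are adjacent on $U$, while $l$ lies between them on $U'$. Name the pair so that $i$ lies between $l$ and $j$ on $U$.

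Choose disjoint closed intervals $T_1,T_3\subset U$ and $T_2\subset U'$ of equal length $\delta>0$, and define $x$ on them as follows.

- On $T_1$, take $x$ near $(\mu_i+\mu_j)/2$, on the side of $\mu_i$. Then $i$ is ranked first and $j$ second.
- On $T_2$, take $x=\mu_j$. Then $j$ is first and $l$ is above $i$.
- On $T_3$, take $x=\mu_l$. Then $l$ is first and $i$ is above $j$.

Counting only these intervals, $i$ beats $j$, $l$ beats $i$, and $j$ beats every class outside $\{i,j\}$. All these margins are at least $\delta$.

Cover the remaining time, up to measure less than $\delta$, by finitely many further disjoint closed intervals, arranged in pairs of equal length within one component of $O$. Put $x$ above all the means on one interval of each pair, and below them on the other. The votes of each pair cancel. Any continuous extension of $x$ is therefore cyclic. The comparisons used are strict on compact sets, so they persist under small uniform perturbations of $x$. ∎

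### A.1. Notation and Gaussian estimates.

Let $\Pi$ be the law of $W$, and abbreviate $\|\cdot\|_{(r)}$ to $\|\cdot\|$. Positive constants $c,C$ may change from line to line. Define
$$q_x(w)=\Pi\{y:D_x(y,w)>0\}.$$
If the margins ranked the curves linearly, the set $\{q_x\le e^{-K}\}$ would have probability about $e^{-K}$. We will show that its probability is exponentially smaller. Lemma 5 treats curves $w$ that are mostly far from $x$, and Lemma 8 treats the others.

We use four published results. Here $\Phi$ is the standard normal distribution function.

- **(G1)** $\Pi\{\|w\|_\infty\le\varepsilon\}\ge\exp(-C\varepsilon^{-1/\alpha})$ for $0<\varepsilon\le1$ ([7], [14]).
- **(G2)** $\Pi\{\|w-\varphi\|_\infty\le\varepsilon\}\ge e^{-\|\varphi\|^2/2}\,\Pi\{\|w\|_\infty\le\varepsilon\}$ for $\varphi\in\mathbb H_r$ (see [15]).
- **(G3)** $\Pi\{\varphi+\rho:\|\varphi\|\le u,\ \|\rho\|_\infty\le\varepsilon\}\ge\Phi\big(\Phi^{-1}(\Pi\{\|w\|_\infty\le\varepsilon\})+u\big)$ (Borell [3]).
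- **(G4)** The unit ball of $\mathbb H_r$ has a uniform $\varepsilon$-net with at most $\exp(C\varepsilon^{-1/(r+1)})$ elements (Birman and Solomjak [1]).

Part (ii) of the next lemma is a standard device from Bayesian nonparametrics [14].

**Lemma 4.** *There are $\eta\in(0,1/100)$ and $a>0$, depending only on $r$, with the following properties.*

*(i) Every $\varphi\in\mathbb H_r$ agrees, outside an interval of length $1/5$, with some $\tilde\varphi$ satisfying $\|\tilde\varphi\|\le(1-5\eta)\|\varphi\|$.*

*(ii) Put $\varepsilon_K=aK^{-\alpha}$ and*
$$\mathcal G_K=\{\varphi+\rho:\|\varphi\|\le(1+2\eta)\sqrt{2K},\ \|\rho\|_\infty\le\varepsilon_K\}.$$
*For large $K$, we have $\Pi\{\|w\|_\infty\le\varepsilon_K\}\ge e^{-\eta^2K}$ and $\Pi(\mathcal G_K^c)\le e^{-(1+\eta)^2K}$.*

**Proof of Lemma 4.** Take a smooth partition of unity $\chi_1,\dots,\chi_N$ on $[0,1]$, each member supported in an interval of length $1/5$. There is $C_0\ge1$ with $\|\chi_l\varphi\|\le C_0\|\varphi\|$ for all $l$ and $\varphi$. Given $\varphi$, some $l$ satisfies $\langle\varphi,\chi_l\varphi\rangle\ge\|\varphi\|^2/N$. Then $\tilde\varphi=\varphi-\chi_l\varphi/(NC_0^2)$ satisfies
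$$\|\tilde\varphi\|^2\le\big(1-(NC_0)^{-2}\big)\|\varphi\|^2,$$
which gives (i).

The first bound in (ii) follows from (G1) by taking $a$ large. The second follows from (G3) and the inequality $\Phi(-u)\le e^{-u^2/2}$ for $u\ge0$. ∎

**Lemma 5.** *There is $M\ge1$ such that the following holds for large $K$, with $M$ and the threshold for $K$ depending only on $r$. Suppose that for some $b\ge1$ and $\bar x\in\mathbb H_r$,*
$$\|\bar x\|\le b\sqrt K,\qquad\|x-\bar x\|_{L^2}\le bK^{-\alpha}.\tag{A.1}$$
*If $w\in\mathcal G_K$ and $\lambda\{|w-x|\le MbK^{-\alpha}\}\le1/10$, then $q_x(w)>e^{-K}$.*

**Proof of Lemma 5.** Write $w=\varphi+\rho$ as in the definition of $\mathcal G_K$. Put $\tau=\eta/(4b)$ and $h=\tilde\varphi+\tau(\bar x-\varphi)$. Then
$$\|h\|\le\big((1-5\eta)(1+2\eta)+3b\tau\big)\sqrt{2K}\le(1-2\eta)\sqrt{2K}.$$
By (G2), the curves $y$ with $\|y-h\|_\infty\le\varepsilon_K$ have probability at least $\exp(-((1-2\eta)^2+\eta^2)K)>e^{-K}$.

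For such a curve, outside the interval of Lemma 4(i),
$$y-x=(1-\tau)(w-x)+R,\qquad R=(y-h)-(1-\tau)\rho+\tau(\bar x-x).$$
Since $\|R\|_{L^2}\le(2a+1)K^{-\alpha}$, we have $|R|\le4(2a+1)K^{-\alpha}$ outside a set of measure at most $1/16$. Take $M=16(2a+1)/\eta$. Then $|y-x|<|w-x|$ on a set of measure at least $1-\frac15-\frac1{16}-\frac1{10}>\frac12$. Hence $D_x(y,w)>0$. ∎

### A.2. Decomposition into cells.

Divide $[0,1]$ into $n$ equal cells, and put
$$A_iw(u)=n^{\alpha}w\big((i-1+u)/n\big),\qquad u\in[0,1],\quad1\le i\le n.$$
Let $\mathcal P_r$ be the space of polynomials of degree at most $r$. Under $\Pi$, the curve $A_iw$ is the sum of its Taylor polynomial of degree $r$ at $0$ and a curve $V_i$. The $V_i$ are independent copies of $V$. Set
$$z=\big(w^{(l)}(i/n)\big)_{0\le l\le r,\ 0\le i\le n},\qquad\beta_i=V_i-E\big(V_i\mid V_i(1),\dots,V_i^{(r)}(1)\big).$$
The vector $z$ carries the same information as the variables $\xi_l$ and $V_i^{(l)}(1)$. Thus $z,\beta_1,\dots,\beta_n$ are independent, and they determine $w$.

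The $\beta_i$ have a centered Gaussian law $\gamma$ that does not depend on $n$. Its Cameron–Martin space contains all smooth functions with compact support in $(0,1)$. In particular, for $\beta\sim\gamma$, the variable $\beta(u)$ is nondegenerate for $0<u<1$, and $(\beta(1/4),\beta(3/4))$ has a bounded density.

For a fixed continuous $x$ we have
$$Z_i:=A_i(w-x)=p_i+\beta_i,$$
where the continuous function $p_i$ is determined by $z$. Writing $Y_i=A_i(y-x)$,
$$D_x(y,w)=\frac1n\sum_{i=1}^nd(Y_i,Z_i),\qquad d(Y,Z)=\int_0^1\operatorname{sgn}(|Z|-|Y|)\,du.\tag{A.2}$$

Call $Z$ *close* if $\lambda\{|Z|\le\kappa\}\ge1/20$. By Markov's inequality, for every $p$,
$$P(p+\beta\text{ is close})\le20\int_0^1P(|\beta(u)|\le\kappa)\,du .$$
We fix $\kappa\in(0,1)$ so that the right side is at most $e^{-40}$. Averaging over the cells shows that
$$\varepsilon n^\alpha\le\kappa\ \text{ and }\ \lambda\{|w-x|\le\varepsilon\}\ge\tfrac1{10}\quad\Longrightarrow\quad\text{at least }n/20\text{ of the }Z_i\text{ are close}.\tag{A.3}$$

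**Lemma 6.** *For every continuous $x$ and every $\varepsilon>0$,*
$$P\big(\lambda\{|W-x|\le\varepsilon\}\ge1/10\big)\le\exp\big(1-(\kappa/\varepsilon)^{1/\alpha}\big).$$
*The same bound holds with $V$ in place of $W$.*

**Proof of Lemma 6.** Take $n=\lfloor(\kappa/\varepsilon)^{1/\alpha}\rfloor$; the bound is trivial if $n=0$. For every value of $z$, (A.3) bounds the conditional probability by $2^ne^{-40n/20}\le e^{-n}$. ∎

The next lemma says, in a uniform way, that $d(Y,Z)$ is not a function of $Y$ plus a function of $Z$. Put
$$\Delta=d(Y,Z)-d(Y',Z)-d(Y,Z')+d(Y',Z').$$
We say that $Y$ and $Z$ *meet* if $Y-Z$ vanishes somewhere in $[1/4,3/4]$.

**Lemma 7.** *Let $Y,Y',Z,Z'$ be independent, the first two distributed as $p+\beta$ and the last two as $p'+\beta$. For every compact $\mathcal K'\subset C[0,1]$,*
$$\lim_{\varepsilon\downarrow0}\ \sup_{p,p'\in\mathcal K'}P\big(Y\text{ and }Z\text{ meet},\ |\Delta|\le\varepsilon\big)=0 .$$

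**Proof of Lemma 7.** We first fix $p,p'$ and show that the probability vanishes for $\varepsilon=0$. When the curves meet, let $u_0$ be the first zero of $Y-Z$ in $[1/4,3/4]$. The process $Y+Z$ is independent of $(Y-Z,Z')$, and $Y(u_0)=(Y+Z)(u_0)/2$. Hence, almost surely, $|Y(u_0)|$ is neither $0$ nor $|Z'(u_0)|$.

It therefore suffices to show that the following event $E_U$ is null, for each open interval $U$ with rational endpoints in $(0,1)$:

- $\Delta=0$, and $Y-Z$ has a zero in $U$;
- on the closure of $U$, we have $YZ>0$ and $|Y|\ne|Z'|$.

Let $h$ be smooth, positive on $U$ and zero elsewhere. At a point of $E_U$, replacing $Y$ by $Y+th$ with $|t|$ small leaves $d(Y,Z')$ unchanged. It thus changes $\Delta$ by
$$\pm\int_U\big[\operatorname{sgn}(Z-Y-th)-\operatorname{sgn}(Z-Y)\big]\,du .$$
The function $(Z-Y)/h$ is continuous on $U$ and has a zero. Either it vanishes identically, or its range contains an interval with endpoint $0$. In both cases the integral is nonzero for all small $t$ of at least one sign.

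So, on each line in the direction $h$, the points of $E_U$ are zeros of $\Delta$ that are isolated on at least one side. There are only countably many such zeros. Since $h$ is in the Cameron–Martin space of $\gamma$, the curve $Y$ is a nondegenerate normal multiple of $h$ plus an independent remainder. Fubini's theorem gives $P(E_U)=0$.

Now let $(p_k,p_k')\to(p,p')$ uniformly and $\varepsilon_k\to0$, and use the same four copies of $\beta$ for all $k$. Almost surely the limiting comparisons have ties only on null sets, so $\Delta_k\to\Delta$. Meeting is preserved under uniform limits. The upper limit of the events is therefore contained, up to a null set, in the null event just considered. The reverse Fatou lemma and the compactness of $\mathcal K'$ finish the proof. ∎

### A.3. Curves that stay near the observation.

**Lemma 8.** *Let $M_1\ge1$, let $\mathcal K\subset C[0,1]$ be compact, and put $n=\lfloor(\kappa/M_1)^{1/\alpha}K\rfloor$. Suppose that*
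$$A_ix\in\mathcal K+\mathcal P_r\quad\text{for at least }0.99\,n\text{ indices }i.\tag{A.4}$$
*Then, for large $K$, the set*
$$S=\big\{w:\ q_x(w)\le e^{-K},\ \lambda\{|w-x|\le M_1K^{-\alpha}\}\ge1/10\big\}$$
*satisfies $\Pi(S)\le e^{-(1+\theta_1)K}$. The constant $\theta_1>0$ and the threshold for $K$ depend only on $r$, $M_1$ and $\mathcal K$.*

Two independent members of $S$ are evenly matched. We will let one of them adapt to the other, gaining a margin of order $t$ at an entropy cost of order $t^2n$. It then spends part of that margin on leaving some cells unconstrained, which saves entropy of order $tn$.

**Proof of Lemma 8.** We may assume $\Pi(S)\ge e^{-2K}$. Let $\nu=\Pi(\cdot\mid S)$, so that the relative entropy satisfies $\mathrm{KL}(\nu|\Pi)\le2K\le Cn$. Expectations refer to $\nu$ and its independent copies. Constants depend only on $r,M_1,\mathcal K$. We use the standard inequality
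$$Q(A)\log\frac1{P(A)}\le\mathrm{KL}(Q|P)+\log2.\tag{A.5}$$

*Step 1: conditioning on a few cells.* This step adapts the pinning, or correlation rounding, argument of Montanari [10] and Raghavendra and Tan [12].

For $J\subset\{1,\dots,n\}$ let $\zeta=(z,(\beta_j)_{j\in J})$, with laws $\nu_\zeta$ and $\Pi_\zeta$. Let $Q_i^\zeta$ and $\gamma_i^\zeta$ be the conditional laws of $Z_i$ given $\zeta$, under $\nu$ and $\Pi$ respectively. For $i\in J$ they are point masses. For $i\notin J$ put
$$g_i=\frac{dQ_i^\zeta}{d\gamma_i^\zeta},\qquad\ell_i(\zeta)=\mathrm{KL}(Q_i^\zeta|\gamma_i^\zeta),\qquad\ell(\zeta)=\sum_{i\notin J}\ell_i(\zeta).$$
Given $\zeta$, the cells are independent under $\Pi$. Superadditivity of relative entropy gives
$$\ell(\zeta)\le-\log\Pi(S\mid\zeta).\tag{A.6}$$

Let $F(J)=\mathrm{KL}(\nu_\zeta|\Pi_\zeta)+E\ell(\zeta)$. By (A.6) and the chain rule, $0\le F(J)\le2K$. The chain rule also gives, for $j\notin J$,
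$$F(J\cup\{j\})-F(J)=\sum_{i\notin J\cup\{j\}}I(\beta_i;\beta_j\mid\zeta),$$
where $I$ denotes conditional mutual information under $\nu$.

Starting from the empty set, add an index whenever this increases $F$ by more than $2K/\sqrt n$. The procedure stops at a set $J$ with $|J|\le\sqrt n$, which we now fix. For this set, the sum of $I(\beta_i;\beta_j\mid\zeta)$ over distinct $i,j\notin J$ is at most $Cn^{3/2}$. By the Pinsker and Cauchy–Schwarz inequalities, any functions $|F_i|\le1$ satisfy
$$E\Big(\frac1n\sum_{i=1}^n\Big[F_i(Z_i)-\int F_i\,dQ_i^\zeta\Big]\Big)^2\le Cn^{-1/4}.\tag{A.7}$$
The $F_i$ may depend on $\zeta$ and on a further variable independent of the curve.

Finally, (A.5) gives $\ell_i\ge40\,Q_i^\zeta(\text{close})-\log2$. By (A.3), for large $n$ and almost every $\zeta$,
$$\ell(\zeta)\ge40(n/20-\sqrt n)-n\log2\ge n.\tag{A.8}$$

*Step 2: many cells have a nonadditive margin.* Let $y,w$ be independent with law $\nu$. From now on $\zeta$ is the conditioning variable of $y$, and $\zeta'$ is that of $w$. For $i\notin J$ define
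$$d_i(Y,Z)=d(Y,Z)-\int d(\cdot,Z)\,dQ_i^\zeta-\int d(Y,\cdot)\,dQ_i^{\zeta'}+\iint d\;dQ_i^\zeta\,dQ_i^{\zeta'},$$
$$v_i(\zeta,\zeta')=\iint d_i^2\;dQ_i^\zeta\,dQ_i^{\zeta'} .$$
We have $|d_i|\le4$ and $v_i\le1$. Since $d$ is antisymmetric, $v_i$ is symmetric in $(\zeta,\zeta')$. We claim that, for a constant $v_0>0$,
$$\frac1n\sum_{i\notin J}Ev_i\ge v_0.\tag{A.9}$$

Consider the indices $i\notin J$ for which $A_ix\in\mathcal K+\mathcal P_r$. Call $Z_i$ *good* if it is close, $\|V_i\|_{C^r}\le\Lambda$ and $g_i(Z_i)\le e^\Lambda$. This property is determined by $Z_i$ and the conditioning variable of its curve. By Jensen's inequality,
$$E\sum_i\|V_i\|_{C^r}\le2K+n\log E_\Pi e^{\|V_1\|_{C^r}}\le Cn .$$
Also $\nu\{g_i(Z_i)>e^\Lambda\}\le(E\ell_i+1)/\Lambda$, and $\sum_iE\ell_i\le2K$. Fix $\Lambda$ large enough. The sum of $\nu\{Z_i\text{ good}\}$ over the indices considered is then at least
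$$n/20-n/100-\sqrt n-Cn/\Lambda\ge n/30 .$$
So at least $n/60$ of these indices have $\nu\{Z_i\text{ good}\}\ge1/60$. Fix one of them.

The curve $Z_i$ is $V_i$, minus an element of $\mathcal K$, plus an element of $\mathcal P_r$. If $Z_i$ is good, this polynomial is bounded by a constant on a set of measure $1/20$. By Lagrange interpolation it is then bounded by a constant on $[0,1]$. Moreover $V_i-\beta_i$ lies in a bounded subset of a fixed finite-dimensional space. Thus a good $Z_i$ satisfies $\|Z_i\|_\infty\le C$, and its $p_i$ belongs to a fixed compact set $\mathcal K'$.

Restricted to the good event, the law of $(Z_i(1/4),Z_i(3/4))$ has mass at least $1/60$, a bounded density, and support in a fixed square. Divide the square into $N^2$ equal squares. Each has mass at most $C/N^2$, so at least $cN^2$ of them have mass at least $1/(120N^2)$.

Fix $N$ with $cN^2>2N-1$. Two of these squares then lie on the same antidiagonal, one to the right of and below the other. Curves corresponding to these two squares must meet. Hence, with probability at least $c_1=(120N^2)^{-2}$, the curves $Y_i$ and $Z_i$ are good and meet.

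Given $(\zeta,\zeta')$, draw $Y,Y'\sim Q_i^\zeta$ and $Z,Z'\sim Q_i^{\zeta'}$ independently. By the Cauchy–Schwarz inequality, with probability at least $c_1^2$ all four are good and $Y,Z$ meet. On this event, their conditional density with respect to the law in Lemma 7 is at most $e^{4\Lambda}$, and $p,p'\in\mathcal K'$. That lemma provides a constant $\varepsilon_0>0$ with $P(|\Delta|>\varepsilon_0)\ge c_1^2/2$.

Replacing $d$ by $d_i$ does not change $\Delta$, and it makes the four terms conditionally orthogonal. Therefore $4Ev_i=E\Delta^2\ge\varepsilon_0^2c_1^2/2$, which proves (A.9).

*Step 3: constructing an opponent.* For a constant $\Lambda_1$ let
$$I^*=\{i\notin J:\ \ell_i(\zeta)\le\Lambda_1,\ \ell_i(\zeta')\le\Lambda_1\},\qquad v=\frac1n\sum_{i\in I^*}v_i .$$
By Markov's inequality we can fix $\Lambda_1$ so that $Ev\ge v_0/2$. Then $P(v\ge v_0/4)\ge v_0/4$. The variable $v$ is symmetric in $(\zeta,\zeta')$, whereas $\Xi=E(D_x(y,w)\mid\zeta,\zeta')$ is antisymmetric. Consequently
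$$P(v\ge v_0/4,\ \Xi\ge0)\ge v_0/8.\tag{A.10}$$

Fix $t\in(0,1/4)$ so small that $\delta:=tv_0/32$ is at least $68t^2$. Given $(\zeta,w)$, define probability measures
$$R_i=\big(1+t\,d_i(\cdot,Z_i)\big)Q_i^\zeta\quad(i\in I^*),\qquad R_i=Q_i^\zeta\quad(i\notin I^*),$$
and put
$$\widetilde Q=\bigotimes_{i=1}^n\big((1-\delta)R_i+\delta\gamma_i^\zeta\big).$$
We will use the quantities
$$a_i=\int d(\cdot,Z_i)\,dR_i\quad(1\le i\le n),\qquad b_i=\int d_i(\cdot,Z_i)\log g_i\,dQ_i^\zeta\quad(i\in I^*).$$
They satisfy $|a_i|\le1$ and $|b_i|\le4(\Lambda_1+1)$. Because $d_i$ is centered in each argument,
$$E\Big(\frac1n\sum_ia_i\ \Big|\ \zeta,\zeta'\Big)=\Xi+tv,\qquad E(b_i\mid\zeta,\zeta')=0 .$$
Apply (A.7) to the cells of $w$, and combine it with (A.10). For large $n$ we obtain a set $\mathcal A$ of pairs $(\zeta,w)$, of probability at least $v_0/16$, on which
$$\frac1n\sum_ia_i\ge4\delta,\qquad\sum_{i\in I^*}b_i\le tn .$$

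Fix such a pair. By (A.2), under $\widetilde Q$ the margin against $w$ has mean at least $4\delta-2\delta$ and variance at most $1/n$. It is therefore positive with probability at least $1-1/(4\delta^2n)$.

The inequality $(1+u)\log(1+u)\le u+u^2$ gives $\mathrm{KL}(R_i|\gamma_i^\zeta)\le\ell_i(\zeta)+tb_i+16t^2$ for $i\in I^*$. By convexity and (A.8),
$$\mathrm{KL}\Big(\widetilde Q\ \Big|\ \bigotimes_i\gamma_i^\zeta\Big)\le(1-\delta)\ell(\zeta)+17t^2n\le(1-3\delta/4)\,\ell(\zeta).$$
For large $n$, (A.5), (A.6) and (A.8) now yield
$$-\log\Pi\big(D_x(\cdot,w)>0\mid\zeta\big)\le(1-\delta/2)\,\ell(\zeta)\le-\log\Pi(S\mid\zeta)-\delta n/2 .$$

By Fubini's theorem, some $w\in S$ has a section $\mathcal A_w$ with $\nu_\zeta(\mathcal A_w)\ge v_0/16$. For this $w$,
$$e^{-K}\ge q_x(w)\ge e^{\delta n/2}\int_{\mathcal A_w}\Pi(S\mid\zeta)\,d\Pi_\zeta\ge\frac{v_0}{16}\,e^{\delta n/2}\,\Pi(S).$$
Since $n\ge cK$, the lemma follows. ∎

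### A.4. Proofs of the results of Section 3.

Margins are unchanged when we subtract $\mu_0$ from all curves and divide by $\sigma$. We may therefore take the means to be $W_1,\dots,W_m$ and the observation to be
$$x=W_1+e/\sigma .$$

**Proof of Theorem 2.** We first find $\theta_0>0$ such that, for large $K$ and uniformly in $\sigma$, the bound
$$\Pi\{w:q_x(w)\le e^{-K}\}\le2e^{-(1+\theta_0)K}\tag{A.11}$$
holds with probability at least $1-Ce^{-cK}$. Put $\omega=K^r/\sigma$. Each event discarded in Steps 1–3 has probability at most $Ce^{-cK}$, uniformly in $\sigma$.

*Step 1: approximating $x$.* We may assume $W_1\in\mathcal G_K$. By H3 and Lemma 4(ii) for $r=0$, we may also assume that there is $\varphi_0$ with
$$\|\varphi_0\|_{(0)}\le C\sqrt K,\qquad\|e-\varphi_0\|_\infty\le CK^{-1/2}.$$
Extend $\varphi_0$ by constants outside $[0,1]$, and convolve it with a smooth compactly supported kernel of bandwidth $1/K$. The result $\varphi_1$ satisfies
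$$\|\varphi_1-\varphi_0\|_{L^2}\le CK^{-1/2},\qquad\|\varphi_1\|\le CK^r\sqrt K .$$
Let $\bar x$ be the sum of $\varphi_1/\sigma$ and the $\mathbb H_r$ part of $W_1$. Then (A.1) holds with $b=C_1(1+\omega)$, for a constant $C_1\ge1$. By Lemma 5, every $w\in\mathcal G_K$ with $q_x(w)\le e^{-K}$ satisfies
$$\lambda\{|w-x|\le MC_1(1+\omega)K^{-\alpha}\}>1/10.\tag{A.12}$$

*Step 2: weak signals.* Suppose $\omega\ge\omega_0$, where $\omega_0\ge1$ will be chosen. We show that no $w\in\mathcal G_K$ satisfies (A.12). We may assume $\|\psi\|_{(0)}\le\sqrt K/\omega_0$.

Multiply (A.12) by $\sigma$, and use $\sigma K^{-\alpha}=K^{-1/2}/\omega$. It would give a function $\varphi$ with $\|\varphi\|\le C\sigma\sqrt K$ and
$$\lambda\{|sB+\psi-\varphi|\le CK^{-1/2}\}>1/10 .$$
By (G4), the possible functions $\varphi-\psi$ have a deterministic uniform $K^{-1/2}$-net whose cardinality has logarithm at most
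$$C(\sigma K)^{1/(r+1)}+CK/\omega_0\le C_2K\omega_0^{-1/(r+1)}.$$
Some element $u$ of this net would satisfy $\lambda\{|B-u/s|\le CK^{-1/2}\}>1/10$. For each $u$, Lemma 6 with $r=0$ bounds the probability of this event by $e^{1-c_2K}$.

The constants $C_2,c_2$ do not depend on $\omega_0$. Fix $\omega_0$ with $C_2\omega_0^{-1/(r+1)}\le c_2/2$, and take a union bound. Outside the discarded events we get $\{q_x\le e^{-K}\}\subset\mathcal G_K^c$, and (A.11) follows from Lemma 4(ii).

*Step 3: strong signals.* Suppose $\omega\le\omega_0$. Put $M_1=MC_1(1+\omega_0)$ and take $n$ as in Lemma 8, so that $cK\le n\le K$. We verify (A.4).

Let $t_i=(i-1)/n$, and let $V_i$ be the cell processes of $W_1$. Modulo $\mathcal P_r$, the curve $A_ix(u)$ equals
$$V_i(u)+\frac{n^r}{\sigma}\Big[s(t_i+\tfrac un)B_i(u)+\sqrt n\big(s(t_i+\tfrac un)-s(t_i)\big)B(t_i)+\sqrt n\big(\psi(t_i+\tfrac un)-\psi(t_i)\big)\Big].$$
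Here the $B_i$ are independent Brownian motions, and $n^r/\sigma\le\omega_0$.

We may assume $\|B\|_\infty\le\sqrt n$ and $\|\psi\|_{(0)}^2\le n$. The second term in brackets is then uniformly bounded and uniformly Lipschitz. The squared $\mathbb H_0$ norms of the third terms sum to at most $n$, so at most $n/1000$ of them exceed $1000$. By tightness and Hoeffding's inequality, we may also assume that at least $0.995\,n$ of the pairs $(V_i,B_i)$ lie in a fixed compact set.

The Arzelà–Ascoli theorem now gives (A.4), with $\mathcal K$ independent of $K$ and $\sigma$. By (A.12), we have $\{q_x\le e^{-K}\}\subset\mathcal G_K^c\cup S$. Lemmas 4(ii) and 8 give (A.11).

*Step 4: the upper bound.* The curves $W_2,\dots,W_m$ are independent of $x$. Given $x$, the probability that one of them is beaten by none of the others is at most
$$m\int(1-q_x)^{m-2}\,d\Pi\le m\,\Pi\{q_x\le e^{-K}\}+m\exp\big(-(m-2)e^{-K}\big).$$
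For large $m$ choose $K$ by $e^{-K}=3(\log m)/m$. The unconditional probability is then at most
$$Ce^{-cK}+2me^{-(1+\theta_0)K}+Cm^{-2}\le Cm^{-\theta}$$
for some $\theta>0$. Small values of $m$ are covered by enlarging $C$.

*Step 5: the lower bound.* Almost surely $\lambda\{e=0\}=0$. Polynomials with rational coefficients form a countable dense subset of $L^2$. So there is a fixed polynomial $\varphi$ such that $\lambda\{\varphi\operatorname{sgn}e\ge1\}>1/2$ with positive probability.

Choose $u=C\sqrt{\log m}\ge1$ so that $\max_{j\ne2}\|W_j\|_\infty\le u$ with probability at least $1/2$. By (G2), the event $\|W_2-3u\varphi\|_\infty\le1$ has probability at least $cm^{-\theta'}$. These three events are independent and do not involve $\sigma$.

At any $t$ with $e(t)\ne0$, for small $\sigma$,
$$|X-\mu_j|=|e|+\sigma\,(W_1-W_j)\operatorname{sgn}e .$$
On the three events, class 2 is therefore strictly nearest, for small $\sigma$, at each $t$ with $\varphi\operatorname{sgn}e\ge1$. These instants have measure greater than $1/2$, so class 2 is selected for all sufficiently small $\sigma$. Fatou's lemma as $\sigma\to0$ gives the lower bound. ∎

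**Proof of Theorem 3.** (i) If $D_x(W_j,W_1)\ge0$, then $|W_j-x|\le\|e\|_\infty/\sigma$ on a set of measure at least $1/2$. By Lemma 6, given $(W_1,e)$, class 1 fails to be selected with probability at most
$$m\exp\big(1-(\kappa\sigma/\|e\|_\infty)^{1/\alpha}\big).$$
This tends to zero almost surely, and bounded convergence applies to the conditional probabilities.

(ii) By Theorem 2, it suffices to show that class 1 is beaten with probability tending to one. Condition on $e$. Choose $\delta>0$ with $\lambda\{|e|>2\delta\}>1/2$, and $h\in\mathbb H_r$ with $\|h-e\|_\infty\le\delta$. Put $\bar\sigma=\max(\sigma,1)$, $\tau=\sigma/\bar\sigma$ and $K=(\log m)/4$.

With probability tending to one, $W_1=\varphi+\rho\in\mathcal G_K$. The assumption on $\sigma_m$ gives $2\varepsilon_K\le\delta/\bar\sigma$ for large $m$. If $\|y-\varphi-h/\bar\sigma\|_\infty\le\varepsilon_K$, then
$$\sigma|x-y|\le(1-\tau)|e|+2\tau\delta<|e|=\sigma|x-W_1|\quad\text{on }\{|e|>2\delta\}.$$
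So $y$ beats $W_1$. By (G2), for large $m$,
$$q_x(W_1)\ge\exp\big(-\tfrac12(\|\varphi\|+\|h\|)^2-\eta^2K\big)\ge e^{-2K}=m^{-1/2}.$$
Since $(1-m^{-1/2})^{m-1}\to0$, integrating over $e$ completes the proof. ∎

**Proof of Remark 2.** The squared Cameron–Martin norm of the Ornstein–Uhlenbeck process is at least $c\int(h')^2$. Applying a union bound to the pairwise Gaussian likelihood ratio tests, the Bayes error is at most
$$m\,E\exp\Big(-c\sigma^2\int_0^1(W_1'-W_2')^2\,dt\Big).$$
The process $(W_1'-W_2')/\sqrt2$ has the law of $W$ with $r-1$ in place of $r$. Lemma 6, with $\varepsilon=\sigma^{-1+1/(2r)}$, bounds the last display by $Cm\exp(-c\sigma^{1/r})$. ∎

## References

[1] M. Š. Birman, M. Z. Solomjak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$, Mat. Sb. 73 (1967) 331–355.

[2] D. Black, On the rationale of group decision-making, J. Polit. Econ. 56 (1948) 23–34.

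[3] C. Borell, The Brunn–Minkowski inequality in Gauss space, Invent. Math. 30 (1975) 207–216.

[4] C. K. Chow, On optimum recognition error and reject tradeoff, IEEE Trans. Inform. Theory 16 (1970) 41–46.

[5] T. Hastie, R. Tibshirani, Classification by pairwise coupling, Ann. Statist. 26 (1998) 451–471.

[6] J. Hązła, E. Mossel, N. Ross, G. Zheng, The probability of intransitivity in dice and close elections, Probab. Theory Related Fields 178 (2020) 951–1009.

[7] W. V. Li, W. Linde, Existence of small ball constants for fractional Brownian motions, C. R. Acad. Sci. Paris Sér. I 326 (1998) 1329–1334.

[8] P. Llop, L. Forzani, R. Fraiman, On local times, density estimation and supervised classification from functional data, J. Multivariate Anal. 102 (2011) 73–86. Preprint title: On local times, density estimation and classification rules for functional data.

[9] R. M. May, Some mathematical remarks on the paradox of voting, Behavioral Sci. 16 (1971) 143–151.

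[10] A. Montanari, Estimating random variables from random sparse observations, Eur. Trans. Telecommun. 19 (2008) 385–403.

[11] B. Pittel, On likelihood of a Condorcet winner for uniformly random and independent voter preferences, arXiv:2506.20613 (2025).

[12] P. Raghavendra, N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, Proc. SODA (2012) 373–387.

[13] L. Sauermann, On the probability of a Condorcet winner among a large number of alternatives, arXiv:2203.13713 (2022).

[14] A. W. van der Vaart, J. H. van Zanten, Rates of contraction of posterior distributions based on Gaussian process priors, Ann. Statist. 36 (2008) 1435–1463.

[15] A. W. van der Vaart, J. H. van Zanten, Reproducing kernel Hilbert spaces of Gaussian priors, IMS Collections 3 (2008) 200–222.
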